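# THE PROBABILITY OF ERROR IN LEARNING THE NASH SOLUTION OF A QUADRATIC GAME: A GOLDEN RATIO BOUND FOR COMMON GAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Robbins–Monro scheme of Papavassilopoulos for a repeated two-player quadratic Gaussian game, under his convergence condition and a generic nondegeneracy condition. With the original gain $1/t$, the probability of exceeding a fixed tolerance at stage $t$ is $\exp(-(\kappa+o(1))\log^2t)$, and $\kappa$ is found explicitly. For every deterministic gain sequence common to both players, with infinitely many nonzero terms, the probability of exceeding a small tolerance is infinitely often at least $\exp(-Bt^{\varphi})$. Here $\varphi=(\sqrt5-1)/2$ and $B$ depends only on the game. The gain $t^{-\varphi}$ attains this exponent. If the players update in turns, one fixed schedule achieves $\exp(-t^{1-o(1)})$.

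**Key words.** Nash equilibrium, adaptive games, stochastic approximation, multiplicative noise, large deviations

**AMS subject classifications.** 60F10, 62L20, 91A26

## 1. Introduction

This paper concerns the reliability with which two players can learn the Nash solution of a static quadratic game. Each player has a private Gaussian measurement, and knows neither the cost nor the information of the other. Papavassilopoulos [1] proposed that each respond to a running average formed from his opponent's past actions. This gives a Robbins–Monro recursion [2] with gain $1/t$, for which he found a necessary and sufficient condition of convergence. He also pointed to the probability of error after finitely many stages as a quantity needed in implementation [1, §3, Remark 4]. We determine its logarithmic asymptotics, and how far a change of gains can reduce it.

Let $P_t(\varepsilon)$ be the probability that the strategies played at stage $t$ are farther than $\varepsilon$ from the solution. Assume the convergence condition of [1] and the generic condition (E) of §2. For the gain $t^{-\gamma}$ and small $\varepsilon$ we show that

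$$-\log P_t(\varepsilon)\asymp t^{\min(\gamma,\,1-\gamma^2)}\quad(0<\gamma<1),\qquad -\log P_t(\varepsilon)\sim\kappa\log^2t\quad(\gamma=1).$$

An error can come from one large measurement at the last stage. It can also come from a run of large measurements at the start, which throws the strategies so far that they have not returned by stage $t$. The two causes balance when $\gamma=1-\gamma^2$, that is, at

$$\varphi=(\sqrt5-1)/2=0.618\ldots.$$

Our main result is that no deterministic common gain sequence with infinitely many nonzero terms achieves a better exponent for all large $t$. The gains may be nonmonotone and of either sign. Moreover, any such sequence with mean square error $O(1/t)$ has $P_t(\varepsilon)\ge\exp(-C\log^2t)$ infinitely often. Having a common gain is essential to the bound $\varphi$, since players who update in turns can achieve the exponent $1-o(1)$.

For games, Başar [3] used relaxation and asynchronous updating to reach equilibria that are not stable. For stochastic approximation, Dupuis and Kushner [4] estimated the probability of a late escape from a neighborhood of the solution. Frikha and Menozzi [5] proved Gaussian concentration when the sensitivity to the noise is bounded uniformly in the state. Here the noise multiplies the state. With a constant gain, such noise produces power tails [6], [7]. Moment bounds for products of unbounded random matrices with small gains appear in [8], and our estimate (B3) is of that type.

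The closest work is that of Chen, Maguluri and Zubeldia [9]. For bounded multiplicative noise they obtain Weibull tail bounds with gains of order $1/t$. They show by example that, with gains $t^{-\gamma}$, $\gamma<1$, no such bound need hold for a polynomially rescaled error. The idea that repeated expansion by the noise makes the tails heavy comes from this literature. The noise of [1] is unbounded, and already for the gain $1/t$ the probability of error decays more slowly than every $\exp(-t^c)$, $c>0$. We know of no earlier determination of the constant $\kappa$, or of the best exponent over all common gain sequences, for such a recursion.

In §2 we formulate the problem and derive two lower estimates. Power gains are treated in §3, arbitrary common gains in §4, and alternating gains in §5. Auxiliary lemmas and the upper estimates for power gains are in the appendices.

## 2. Formulation and two lower estimates

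Let $x$ be a standard Gaussian vector. Player $i$ observes $y_i=C_ix\in R^{n_i}$, chooses $u_i\in R^{m_i}$, and has cost

$$E[\tfrac12u_i'u_i+u_i'R_iu_j+u_i'S_ix],\qquad i\ne j,\quad i,j=1,2.$$

As in [1], we use canonical coordinates. Thus $C_iC_i'=I$, and $C_1C_2'$ is rectangular diagonal with entries $1\ge\sigma_1\ge\sigma_2\ge\cdots\ge0$. Put $\sigma=\sigma_1$. The strategies $u_i=L_i^*y_i$ form a Nash equilibrium when

$$L_i^*+R_iL_j^*C_jC_i'+S_iC_i'=0. \tag{1}$$

The game is repeated with independent copies of $x$. At stage $t\ge1$ player $i$ plays $u_{it}=L_{it}y_{it}$, observes $u_{jt}$, and sets

$$L_{i,t+1}=L_{it}-a_t[L_{it}+R_iu_{jt}y_{it}'+S_iC_i']. \tag{2}$$

The initial matrices and the real gains $a_t$ are deterministic. Recursion (27) of [1] is the case $a_t=1/t$. A running average with positive weights $\omega_t$ corresponds to $a_t=\omega_t/(\omega_1+\cdots+\omega_t)$.

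Introduce

$$M=-\begin{bmatrix}0&R_1\\R_2&0\end{bmatrix},\qquad H_t=\begin{bmatrix}0&y_{1t}y_{2t}'\\y_{2t}y_{1t}'&0\end{bmatrix},\qquad \bar H=EH_t,$$

and

$$W_t=\operatorname{diag}(L_{1t},L_{2t}),\qquad W^*=\operatorname{diag}(L_1^*,L_2^*),\qquad D=\operatorname{diag}(S_1C_1',S_2C_2').$$

The symmetric matrices $H_t$ and $\bar H$ have operator norms $h_t=|y_{1t}||y_{2t}|$ and $\sigma$, respectively. Equations (1) and (2) become

$$W^*=MW^*\bar H-D,\qquad W_{t+1}=(1-a_t)W_t+a_t(MW_tH_t-D). \tag{3}$$

The error $X_t=W_t-W^*$ therefore satisfies

$$X_{t+1}=(1-a_t)X_t+a_tMX_tH_t+a_tMW^*(H_t-\bar H). \tag{4}$$

We use the Frobenius norm and write

$$P_t(\varepsilon)=P(\|X_t\|>\varepsilon),\qquad \|X\|_p=(E\|X\|^p)^{1/p}.$$

The letters $c,C$ denote positive constants independent of $t$.

The nonzero eigenvalues $\mu$ of $M$ are the square roots, with both signs, of the nonzero eigenvalues of $R_1R_2$. The convergence condition (33) of [1], which we assume throughout, reads

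**(S)** $\lambda_\mu:=1-\sigma|\operatorname{Re}\mu|>0$ for every eigenvalue $\mu$ of $M$.

Under (S), equation (1) has a unique solution. Let $v=(e_1',e_1')'/\sqrt2\in R^{n_1+n_2}$, where $e_1$ denotes a first coordinate vector. Then $\bar Hv=\sigma v$. For the lower bounds we also assume

**(E)** $R_1R_2$ is not nilpotent, and every nonzero eigenvalue of $M$ has a left (row) eigenvector $w$ with $wDv\ne0$.

The linear map $(S_1,S_2)\mapsto Dv$ is onto. Hence, if $R_1R_2$ is not nilpotent, (E) holds for all $(S_1,S_2)$ outside finitely many proper subspaces.

We now reduce the lower estimates to a scalar recursion. Fix $\mu\neq0$ and a unit vector $w$ as in (E), and put

$$\ell_t=wW_tv,\qquad \ell^*=wW^*v,\qquad d=wDv,\qquad \nu=|1-\sigma\mu|.$$

Then $|\ell_t-\ell^*|\le\|X_t\|$. By (3), $|d|=\nu|\ell^*|$, so $\ell^*\ne0$.

Let $\xi_t$ be the product of the first coordinates of $y_{1t}$ and $y_{2t}$. It has mean $\sigma$. We can write $H_tv=\xi_tv+o_t$, where $o_t$ changes sign when all the other coordinates change sign. Those coordinates are independent of the first pair, so $o_t$ is conditionally symmetric given $\xi_t$. From (3),

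$$\ell_{t+1}=(1-a_t+a_t\mu\xi_t)\ell_t-a_td+a_t\mu\,wW_to_t. \tag{5}$$

Consequently $E[\ell_t\mid\xi_1,\xi_2,\ldots]$ depends only on $\xi_1,\ldots,\xi_{t-1}$, and obeys (5) without its last term.

For $r<t$ choose thresholds $z_s\in[-\infty,\infty)$, and set

$$\Omega=\{\xi_s\ge z_s\text{ for }r<s<t\},\qquad \bar\xi_s=E[\xi_s\mid\xi_s\ge z_s].$$

If $f(\xi_r)$ is square integrable with mean zero, then

$$E[(\ell_t-\ell^*)f(\xi_r)\mid\Omega]=a_r\mu\,E[\ell_r]\,E[\xi_rf(\xi_r)]\prod_{r<s<t}(1-a_s+a_s\mu\bar\xi_s). \tag{6}$$

Indeed, the $\xi_s$ remain independent given $\Omega$. When the scalar recursion is expanded, every term not containing $\xi_r$ is annihilated by $f$.

Call $r$ a *seed* if $a_rE\ell_r\ne0$. If $a_r\ne0$ but $E\ell_r=0$, then at the next stage with nonzero gain the mean of $\ell$ is $-a_rd\ne0$. So there are arbitrarily late seeds whenever infinitely many gains are nonzero.

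**LEMMA 1.** *Let $r$ be a seed. There is $c_0>0$ with the following property. For all $t>r$, $\varepsilon>0$, $p>1$ and all thresholds, if*

$$c_0\prod_{r<s<t}|1-a_s+a_s\mu\bar\xi_s|\ge2\varepsilon, \tag{7}$$

*then*

$$P_t(\varepsilon)\ge\big(\varepsilon P(\Omega)/\|X_t\|_p\big)^{p/(p-1)}.$$

*Proof.* In (6) take $f(\xi)=\operatorname{sign}(\xi-\operatorname{med}\xi)$, where $\operatorname{med}\xi$ is the median. Then $Ef=0$, $|f|\le1$ and $E[\xi f(\xi)]>0$. Put $c_0=|a_r\mu E\ell_r|\,E[\xi f(\xi)]$. By (6) and (7), $E[\|X_t\|\mid\Omega]\ge2\varepsilon$. Hölder's inequality now gives

$$\varepsilon P(\Omega)\le E\big[\|X_t\|;\ \|X_t\|>\varepsilon\big]\le\|X_t\|_p\,P_t(\varepsilon)^{1-1/p}.\qquad\square$$

**LEMMA 2.** *Put $\varepsilon_0=|\ell^*|/2$. There are $c_1,B_1>0$, depending only on the game, such that whenever $a_t\ne0$,*

$$P_{t+1}(\varepsilon_0)\ge c_1(1-P_t(\varepsilon_0))\,e^{-B_1/|a_t|}.$$

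*Proof.* Given the past and $\xi_t$, the last term of (5) is symmetric. So with conditional probability at least $1/2$,

$$|\ell_{t+1}-\ell_t|\ge|a_t|\,|(\mu\xi_t-1)\ell_t-d|.$$

Suppose $\|X_t\|\le\varepsilon_0$. Then $|\ell_t|\ge\varepsilon_0$, while $|d|=2\nu\varepsilon_0$. If also $|\mu|\xi_t\ge1+2\nu+3/|a_t|$, the right side is at least $3\varepsilon_0$, which forces $\|X_{t+1}\|\ge2\varepsilon_0$. Since $\xi_t$ is independent of the past, Lemma A1(b) completes the proof. $\square$

## 3. The case of power gains

For $0<\gamma\le1$ put

$$\Gamma_t=\sum_{1\le s<t}s^{-\gamma}.$$

Thus $\Gamma_t\sim t^{1-\gamma}/(1-\gamma)$ if $\gamma<1$, and $\Gamma_t\sim\log t$ if $\gamma=1$. In this section $a_t=t^{-\gamma}$. For $x\ge0$ and $\beta>0$ define

$$\psi_\mu(x)=\tfrac12\log(1+2|\operatorname{Re}\mu|x+|\mu|^2x^2),$$

$$\Lambda_\mu(\beta)=\max_{x\ge0}[\psi_\mu(x)-\beta x],\qquad K_\mu=\int_0^\infty\Lambda_\mu(u^\gamma)\,du.$$

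Since $\psi_\mu(x)\le\log(1+|\mu|x)$, we have $0\le\Lambda_\mu(\beta)\le\log_+(|\mu|/\beta)$. For $\mu\ne0$ the function $\Lambda_\mu$ is positive near zero, so $0<K_\mu<\infty$. The constant that will appear is

$$\kappa_\gamma=\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}(1+\sigma)}\ \min_{\mu\ne0}\frac{\lambda_\mu^{1+\gamma}}{K_\mu^\gamma}, \tag{8}$$

where the minimum is over the nonzero eigenvalues of $M$.

We first construct the initial run. Choose $\mu$ attaining the minimum, with $\operatorname{Re}\mu\ge0$, so that $\psi_\mu(x)=\log|1+\mu x|$. Let $x(u)$ be the smallest maximizer of $\psi_\mu(x)-u^\gamma x$. It is nonincreasing in $u$ and vanishes for $u^\gamma\ge|\mu|$. Also $u^\gamma x(u)\le1$, because $\psi_\mu'(x)\le1/x$. Put

$$G=\int_0^\infty\psi_\mu(x(u))\,du,\qquad Q=\int_0^\infty u^\gamma x(u)\,du.$$

For every $\beta>0$,

$$G-\beta Q\le\int_0^\infty\Lambda_\mu(\beta u^\gamma)\,du=\beta^{-1/\gamma}K_\mu,$$

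with equality at $\beta=1$. The derivatives of the two sides must agree there, so

$$Q=K_\mu/\gamma,\qquad G=(1+\gamma)K_\mu/\gamma. \tag{9}$$

Fix a seed $r$ and $\delta>0$, and let $N=(1+\delta)\lambda_\mu\Gamma_t/G$. Note that $N\to\infty$ and $N=o(t)$. Take

$$z_s=s^\gamma x(s/N)\quad\text{for }r<s\le|\mu|^{1/\gamma}N,$$

and $z_s=-\infty$ for the remaining $s<t$. In the first range $a_s\bar\xi_s\ge x(s/N)$, so

$$|1-a_s+a_s\mu\bar\xi_s|\ge(1-a_s)\exp\psi_\mu(x(s/N)).$$

In the second range $\bar\xi_s=\sigma$, and the modulus is at least $1-\lambda_\mu a_s$. The logarithm of the product in (7) is therefore at least

$$(G-o(1))N-(\lambda_\mu+o(1))\Gamma_t=(\delta\lambda_\mu-o(1))\Gamma_t.$$

So for each $\varepsilon>0$, condition (7) holds for all large $t$.

Let $\theta>1/(1+\sigma)$. By Lemma A1(b) and convergence of Riemann sums,

$$-\log P(\Omega)\le O(N)+\theta\sum_ss^\gamma x(s/N)=(\theta Q+o(1))N^{1+\gamma}.$$

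By Lemma A2, $\log\|X_t\|_p\le C\Gamma_t$ for fixed $p$ and large $t$. Lemma 1 gives

$$\limsup_{t\to\infty}\frac{-\log P_t(\varepsilon)}{\Gamma_t^{1+\gamma}}\le\frac p{p-1}\,\theta Q\left(\frac{(1+\delta)\lambda_\mu}G\right)^{1+\gamma}.$$

Let $p\to\infty$, $\delta\to0$ and $\theta\downarrow1/(1+\sigma)$. By (9), the right side tends to $\kappa_\gamma$. We now distinguish two cases.

CASE 1: $\varphi<\gamma\le1$. Appendix B shows that the corresponding lower limit is at least $\kappa_\gamma$. Hence the limit exists and equals $\kappa_\gamma$.

CASE 2: $0<\gamma\le\varphi$. Appendix B shows that $P_t(\varepsilon)\le\exp(-ct^\gamma)$ for large $t$. In particular $P_t(\varepsilon_0)\to0$, and Lemma 2 gives $P_t(\varepsilon_0)\ge\exp(-Ct^\gamma)$ for large $t$.

This establishes the following result.

**THEOREM 1.** *Assume (S) and (E), let $a_t=t^{-\gamma}$, and fix any initial condition.*

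(a) *If $\varphi<\gamma\le1$, then for every $\varepsilon>0$,*

$$-\log P_t(\varepsilon)\sim\kappa_\gamma\Gamma_t^{1+\gamma}.$$

*In particular, the scheme of* [1] *has $P_t(\varepsilon)=\exp(-(\kappa_1+o(1))\log^2t)$.*

(b) *If $0<\gamma\le\varphi$ and $0<\varepsilon\le\varepsilon_0$, then $ct^\gamma\le-\log P_t(\varepsilon)\le Ct^\gamma$ for all large $t$.*

*Remark 1.* For $\mu>0$ and $\beta<\mu$, we have $\Lambda_\mu(\beta)=\log(\mu/\beta)-1+\beta/\mu$. Thus $K_\mu=\mu/2$ when $\gamma=1$. Suppose that $R_1R_2$ has real nonnegative eigenvalues, as it does when $R_2=R_1'$, and let $\rho^2$ be the largest. Then

$$\kappa_1=\frac{(1-\sigma\rho)^2}{2\rho(1+\sigma)}.$$

For example, take scalar actions and measurements, $R_1=R_2=\sigma=\frac12$, $S_1C_1'=1$ and $S_2C_2'=0$. The scheme of [1] then has $P_t(\varepsilon)=t^{-(3/8+o(1))\log t}$.

*Remark 2.* The constant in (a) does not depend on $\varepsilon$ or on the initial condition. On the logarithmic scale a gross error is as likely as a small one, even if the players start at the solution.

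*Remark 3.* The second moment analysis of [1] sets $D=0$, which removes the last term of (4). We keep that term, since it is responsible for Lemma 2. Condition (E) excludes $D=0$.

## 4. The case of arbitrary common gains

Now let $(a_t)$ be any real sequence with infinitely many nonzero terms. The run of large measurements will be placed at the stages where the gains are largest. If $a_t\to0$, let $b_1\ge b_2\ge\cdots>0$ be the nonzero numbers $|a_t|$ in nonincreasing order, with multiplicities. Put $\eta=1/(1+4\nu)$.

**LEMMA 3.** *There is $B_0$, depending only on the game, with the following property. Suppose $a_t\to0$ and fix $\varepsilon>0$. For all large $n$, and every $t$ satisfying*

$$\sum_{s<t}|a_s|\le\eta n, \tag{10}$$

$$|a_s|<b_n\quad\text{for all }s\ge t, \tag{11}$$

*we have $P_t(\varepsilon)\ge\exp(-B_0n/b_n)$.*

*Proof.* Fix a seed $r$ such that $|a_s|\le1$ and $\nu|a_s|\le\frac12$ for $s>r$. Let $F$ consist of those stages carrying $b_1,\ldots,b_n$ that come after $r$. Then $n-r\le|F|\le n$, and by (11) all these stages precede $t$.

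Take $z_s=5/|\mu a_s|$ on $F$, and $z_s=-\infty$ elsewhere. A factor of (7) is at least $5-2>e$ on $F$. Off $F$ it is at least $1-\nu|a_s|\ge e^{-2\nu|a_s|}$. By (10) the product is at least $e^{n/2-r}$, so (7) holds for large $n$.

Lemma A1(b) with $\theta=2$ gives

$$-\log P(\Omega)\le n\big(\log(1/c(2))+10/(|\mu|b_n)\big).$$

Lemma A2 gives $\|X_t\|_2\le C\exp(\chi_2\eta n)$. Apply Lemma 1 with $p=2$. For large $n$ we have $b_n\le1$ and $\log(C/\varepsilon)\le n$. All the remaining constants depend only on the game. $\square$

We next choose $n$ and $t$. Suppose that, for some $\gamma\in(0,1]$ and some constant $\bar q$,

$$q_n:=n^\gamma b_n\le\bar q\quad\text{for all large }n. \tag{12}$$

Call $n$ *dominant* if $q_k\le2q_n$ for all $k\ge n$. There are infinitely many dominant indices: for any $N$, an index $n\ge N$ with $q_n\ge\frac12\sup_{k\ge N}q_k$ is dominant.

For dominant $n$, let $t=t(n)$ be the least integer with $\Gamma_t\ge\eta n/(4q_n)$, where $\Gamma_t$ is formed with this $\gamma$. Then $t(n)\to\infty$. For large dominant $n$,

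$$\sum_{s<t}|a_s|\le\sum_{k<t}b_k\le\sum_{k<n}b_k+2q_n\Gamma_t\le o(n)+\tfrac12\eta n+2\bar q,$$

so (10) holds. Moreover,

$$n/b_n=n^{1+\gamma}/q_n\le\bar q^{\,\gamma}(n/q_n)^{1+\gamma}\le\bar q^{\,\gamma}(4\Gamma_t/\eta)^{1+\gamma}.$$

Thus, for each large dominant $n$ for which (11) holds, Lemma 3 gives

$$P_t(\varepsilon)\ge\exp\big(-B_0\bar q^{\,\gamma}(4\Gamma_t/\eta)^{1+\gamma}\big),\qquad t=t(n). \tag{13}$$

To check (11) we need to know that $t(n)$ is large. We have $n/q_n=n^{1-\gamma}/b_n$. Also $\Gamma_t\le t^{1-\gamma}/(1-\gamma)$ if $\gamma<1$, and $\Gamma_t\le1+\log t$ if $\gamma=1$. Hence

$$t(n)\ge c\,n\,b_n^{-1/(1-\gamma)}\quad(\gamma<1),\qquad t(n)\ge e^{\eta/(4b_n)-1}\quad(\gamma=1). \tag{14}$$

We apply this first with no hypothesis on the size of the gains. Put

$$B=\max\left\{2B_1,\ B_0\left(\frac4{\eta(1-\varphi)}\right)^{1+\varphi}\right\},$$

and suppose that $P_t(\varepsilon_0)<\exp(-Bt^\varphi)$ for all large $t$. For large $t$ with $a_t\ne0$, Lemma 2 gives

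$$B_1/|a_t|\ge2B_1t^\varphi+\log(c_1/2).$$

So $|a_t|\le t^{-\varphi}$ for all large $t$. Among any $n$ distinct stages one is at least $n$, and therefore $b_n\le\sup_{s\ge n}|a_s|$. Thus (12) holds with $\gamma=\varphi$ and $\bar q=1$.

For large dominant $n$ and $s\ge t(n)$, (14) gives

$$|a_s|\le t(n)^{-\varphi}\le b_n^{\varphi/(1-\varphi)}<b_n.$$

This is (11). Since $(1-\varphi)(1+\varphi)=\varphi$, inequality (13) gives $P_t(\varepsilon_0)\ge\exp(-Bt^\varphi)$ at $t=t(n)$. This contradicts our supposition, and we have obtained the main result.

**THEOREM 2.** *Assume (S) and (E). There are $\varepsilon_0,B>0$, depending only on the game, with the following property. For every deterministic real sequence $(a_t)$ with infinitely many nonzero terms, every initial condition, and every $0<\varepsilon\le\varepsilon_0$, recursion* (2) *satisfies*

$$P_t(\varepsilon)\ge\exp\big(-B\,t^{(\sqrt5-1)/2}\big)\quad\text{for infinitely many }t.$$

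*By Theorem* 1(b), *the exponent is attained by $a_t=t^{-(\sqrt5-1)/2}$.*

A faster mean square rate forces a larger probability of error. Suppose that

$$E\|X_t\|^2=O(t^{-\gamma}),\qquad\text{where }\varphi\le\gamma\le1. \tag{15}$$

Then $E\ell_t\to\ell^*$. Choose $r_0$ so that $|E\ell_r|\ge|\ell^*|/2$ for $r\ge r_0$. The standardized variables $\xi_r$ are orthonormal. Formula (6), with all thresholds $-\infty$, gives their inner products with $\ell_t-\ell^*$. By Bessel's inequality,

$$U_t:=\sum_{r_0\le r<t}a_r^2\prod_{r<s<t}|1-a_s(1-\sigma\mu)|^2=O(t^{-\gamma}).$$

In particular $|a_t|\le U_{t+1}^{1/2}=O(t^{-\gamma/2})$. Also $\sum|a_t|=\infty$, since otherwise the term of one late nonzero gain would keep $U_t$ bounded away from zero.

For $t\ge r_0$,

$$U_{t+1}\ge(1-2\nu|a_t|)U_t+a_t^2\ge U_t+\tfrac12a_t^2-2\nu^2U_t^2.$$

Summing, and using $\gamma>\frac12$, we get

$$\sum_{t\ge n}a_t^2\le4\nu^2\sum_{t\ge n}U_t^2=O(n^{1-2\gamma}).$$

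The left side is at least $nb_{2n}^2$. So $b_n=O(n^{-\gamma})$, which is (12).

It remains to check (11). Since $|a_s|=O(s^{-\gamma/2})$, it suffices that $t(n)^{-\gamma/2}=o(b_n)$ along an infinite sequence of dominant indices. For $\gamma=1$ this is immediate from (14).

Let $\gamma<1$. Since $\sum b_k=\infty$, infinitely many $N$ satisfy $b_N\ge N^{-10/9}$. For each of them choose a dominant $n\ge N$ as above. Then

$$q_n\ge\tfrac12N^{\gamma-10/9}\ge\tfrac12n^{\gamma-10/9},$$

so $n\ge(2b_n)^{-9/10}$. By (14), $t(n)^{-\gamma/2}\le Cb_n^{\,\zeta}$, where

$$\zeta=\frac\gamma2\left(\frac9{10}+\frac1{1-\gamma}\right)>\frac3{10}\left(\frac9{10}+\frac52\right)>1,$$

because $\gamma>3/5$. Hence (13) applies, and we have the following theorem.

**THEOREM 3.** *Assume (S) and (E). Let $(a_t)$ be a deterministic real sequence with infinitely many nonzero terms, and suppose that* (15) *holds from some initial condition. Then there is $C$ such that, from that initial condition and for every $\varepsilon>0$, infinitely many $t$ satisfy*

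$$P_t(\varepsilon)\ge\begin{cases}\exp(-Ct^{1-\gamma^2})&\text{if }\varphi\le\gamma<1,\\ \exp(-C\log^2t)&\text{if }\gamma=1.\end{cases}$$

*Remark 4.* Power gains attain this tradeoff. For each block $Z_t$ of Appendix B, (B1) and (B2) give

$$E\|Z_{t+1}\|^2\le\big(1-2(\lambda_\mu-\delta)a_t+Ca_t^2\big)E\|Z_t\|^2+Ca_t^2.$$

The usual induction [10] gives (15) for $a_t=t^{-\gamma}$ when $\gamma<1$. It does so for $\gamma=1$ provided every $\lambda_\mu>\frac12$. In these cases Theorem 1 matches Theorem 3 up to the constant $C$.

*Remark 5.* Theorems 2 and 3 use condition (E) for only one nonzero eigenvalue. They concern the strategies actually played under one infinite gain sequence. They do not cover gains tuned to a known horizon, gains that depend on the data, or truncated recursions.

## 5. The case of alternating gains

In (2), the noise entering one player's update multiplies only the other player's strategy. If one player holds his strategy fixed, large measurements cannot compound. A similar freezing is used in target-based temporal difference learning [11].

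We therefore allow each player his own gain in (2). Put

$$N_k=\lceil\exp(\log^2k)\rceil,\qquad\alpha_k=1/\log(k+2),\qquad k\ge1.$$

Epoch $k$ consists of two turns of $N_k$ stages each. During turn $i$, player $i$ uses the gain $\alpha_k/N_k$ and his opponent uses the gain zero. Both play at every stage.

Consider a turn of player $i$ that starts from the error $X$. Write $a=\alpha_k/N_k$, and number the stages of the turn $1,\ldots,N_k$. Let $\Pi_i$ be the projection onto the $i$th diagonal block, and let $\mathcal QX=X-MX\bar H$. After $r$ stages the error is exactly

$$X-\big(1-(1-a)^r\big)\Pi_i\mathcal QX+\Pi_i[M(X+W^*)\Delta_r], \tag{16}$$

where

$$\Delta_r=\sum_{s=1}^ra(1-a)^{r-s}(H_s-\bar H).$$

We use Bernstein's inequality [12, Thm. 2.8.2] in the following form. Consider a weighted sum of at most $N$ independent copies of a centered subexponential variable, with weights in $[0,1/N]$. Its modulus exceeds $z$ with probability at most $2\exp(-cN\min(z,z^2))$. By Lemma A1(a) this applies to each entry of $\Delta_r/\alpha_k$, so

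$$P(\|\Delta_r\|>\alpha_kz)\le C\exp(-cN_k\min(z,z^2)). \tag{17}$$

Let stage $t$ lie in epoch $\bar k$, and put $k_0=\lceil\bar k/\log^4\bar k\rceil$. Since $N_{\bar k-1}\le t\le2\bar kN_{\bar k}$, we have

$$\log t\sim\log^2\bar k,\qquad N_{k_0}=t^{1-o(1)}.$$

Fix a small $\delta>0$. Consider the event that every sum $\Delta_r$ formed before stage $t$ satisfies $\|\Delta_r\|\le\alpha_kt$ in the epochs $k\le k_0$, and $\|\Delta_r\|\le\alpha_k\delta$ in the epochs $k>k_0$. By (17), it fails with probability at most

$$Ct\big(e^{-ct}+e^{-c\delta^2N_{k_0}}\big)=\exp(-t^{1-o(1)}).$$

On this event, each of the first $2k_0$ turns multiplies $1+\|X\|$ by at most $Ct$. So the error after epoch $k_0$ is at most $\exp(O(\bar k/\log^2\bar k))$.

Over a later complete epoch, two applications of (16) take $X$ to

$$X^+=X-\alpha_k\mathcal QX+O(\alpha_k^2\|X\|)+O(\alpha_k\delta(1+\|X\|)).$$

The eigenvalues of $\mathcal Q$ have the form $1-s\mu$ with $-\sigma\le s\le\sigma$, so their real parts are positive by (S). Lyapunov's equation provides an inner product with $\langle X,\mathcal QX\rangle_*\ge c|X|_*^2$. For small $\delta$ and large $t$, it follows that

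$$|X^+|_*\le(1-c\alpha_k)|X|_*+C\alpha_k\delta,$$

with constants independent of $\delta$.

Now $\sum_{k_0<k<\bar k}\alpha_k\ge(1-o(1))\bar k/\log\bar k$, which dominates $\bar k/\log^2\bar k$. So the error at the start of epoch $\bar k$ is at most $C\delta+o(1)$. By (16), the same holds at stage $t$. Choosing $\delta$ small in terms of $\varepsilon$, we obtain our last result.

**THEOREM 4.** *The alternating schedule above, which does not depend on the game, gives*

$$P_t(\varepsilon)\le\exp(-t^{1-o(1)})$$

*for every game satisfying (S), every initial condition and every $\varepsilon>0$.*

## 6. Conclusions

For generic games satisfying the condition of [1], a change of the common gain can improve the logarithmic order of the probability of error from $\log^2t$ to $t^{\varphi}$. No larger order can be maintained for all large $t$. Keeping the mean square rate $1/t$ rules out any such improvement, whereas updating in turns gives the order $t^{1-o(1)}$. We have not determined the exact constant for $\gamma\le\varphi$, nor the best order when the two gain sequences are chosen separately.

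## Appendix A

We omit the time index from $h_t$ and $\xi_t$.

**LEMMA A1.** (a) *If $0<\theta<1/(1+\sigma)$, then $Ee^{\theta h}<\infty$. Consequently $\|h\|_p\le Cp$ for $p\ge1$.*

(b) *If $\theta>1/(1+\sigma)$, there is $c(\theta)\in(0,1)$ such that $P(\xi\ge z)\ge c(\theta)e^{-\theta z}$ for all $z\ge0$.*

*Proof.* We have $h\le(|y_1|^2+|y_2|^2)/2$. The covariance of $(y_1,y_2)$ is $I+\bar H$, whose largest eigenvalue is $1+\sigma$. This gives (a).

For (b), $\xi$ has the law of $\frac{1+\sigma}2\zeta_1^2-\frac{1-\sigma}2\zeta_2^2$, with $\zeta_1,\zeta_2$ independent standard Gaussian variables. This expression is at least $z$ when $|\zeta_2|\le1$ and $\zeta_1^2\ge(2z+1)/(1+\sigma)$. The logarithm of the probability of that event is asymptotic to $-z/(1+\sigma)$. $\square$

**LEMMA A2.** *For arbitrary real gains and $p\ge1$,*

$$\|X_t\|_p\le C\exp\Big(\chi_p\sum_{s<t}|a_s|\Big),$$

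*where $\chi_p$ depends only on $p$ and the game.*

*Proof.* By (4),

$$1+\|X_{t+1}\|\le\big(1+C|a_t|(1+h_t)\big)(1+\|X_t\|),$$

with $C$ depending only on the game. The two factors are independent. Take $L^p$ norms and iterate. $\square$

**LEMMA A3.** *Given $C,\delta>0$, there is $\eta'\in(0,1]$ with the following property. Let $z\ne0$ be a fixed vector of a Euclidean space, and let $g$ be a random vector with $\|g\|\le C(1+h)\|z\|$. If $p\ge2$, $a\ge0$ and $pa\le\eta'$, then*

$$E\|z+ag\|^p\le\|z\|^p\left(1+pa\frac{\langle z,Eg\rangle}{\|z\|^2}+\delta pa\right).$$

*Proof.* Put $k=C(1+h)$. On $[0,a]$, the second derivative of $s\mapsto\|z+sg\|^p$ is at most

$$p(p-1)\|z+sg\|^{p-2}\|g\|^2\le p^2k^2e^{pak}\|z\|^p.$$

The expected Taylor remainder is thus at most $\frac12(pa)^2E[k^2e^{pak}]\,\|z\|^p$. By Lemma A1(a), this is at most $\delta pa\|z\|^p$ when $pa$ is small. $\square$

## Appendix B

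We prove the upper estimates used in §3. Here $a_t=t^{-\gamma}$, and only (S) is needed. Fix $\varepsilon>0$, $0<\theta<1/(1+\sigma)$ and $0<\delta<\frac13\min_\mu\lambda_\mu$.

Choose a basis in which the Jordan blocks of $M$ have superdiagonal entries $\delta$. Let $M_0$ be one such block, with eigenvalue $\mu$, and let $Z_t$ be the corresponding rows of the transformed error. By (4),

$$Z_{t+1}=T_tZ_t+a_t\Xi_t,\qquad T_tZ=Z+a_t(M_0ZH_t-Z), \tag{B1}$$

where $\Xi_t$ is a function of $H_t$, $E\Xi_t=0$ and $\|\Xi_t\|\le C(1+h_t)$. There is $\varepsilon_1>0$ such that $\|X_t\|>\varepsilon$ implies $\|Z_t\|>4\varepsilon_1$ for some block. It therefore suffices to treat one block.

Use the real inner product $\langle Z,Y\rangle=\operatorname{Re}\operatorname{tr}(\bar Z'Y)$. Since $\bar H$ is real symmetric with norm $\sigma\le1$,

$$\langle Z,M_0Z\bar H-Z\rangle\le-(\lambda_\mu-\delta)\|Z\|^2. \tag{B2}$$

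For a stage $\tau=\tau(t)<t$ to be chosen, with $\tau\to\infty$, write

$$Z_t=T_{t-1}\cdots T_\tau Z_\tau+Y_t,$$

where $Y$ solves (B1) from $Y_\tau=0$.

*The stages before $\tau$.* For $p\ge2$ put $\varrho_s=\sup_{\|Z\|=1}\|T_sZ\|_p$. By Lemma A3 and (B2), there is $\eta_1>0$ such that

$$\varrho_s\le e^{-(\lambda_\mu-2\delta)a_s}\quad\text{if }pa_s\le\eta_1. \tag{B3}$$

For the remaining stages we use a pointwise bound. The matrix $(1-a_s)I+a_s\mu H_s$ is normal, and its eigenvalues have modulus at most $\exp\psi_\mu(a_sh_s)$. So the operator norm of $T_s$ is at most $\exp\psi_\mu(a_sh_s)+\delta a_sh_s$. Define

$$\Lambda_\mu^\delta(\beta)=\max_{x\ge0}\big[\log(e^{\psi_\mu(x)}+\delta x)-\beta x\big],\qquad K_\mu^\delta=\int_0^\infty\Lambda_\mu^\delta(u^\gamma)\,du.$$

Taking $\beta=\theta/(pa_s)$ and $x=a_sh_s$, we get, for every $s$,

$$\varrho_s^p\le Ee^{\theta h}\cdot\exp\big(p\Lambda_\mu^\delta(\theta s^\gamma/p)\big).$$

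The function $\Lambda_\mu^\delta$ is nonnegative and nonincreasing, so a sum of its values at these points is bounded by the corresponding integral. Also, (B3) applies to all but at most $(p/\eta_1)^{1/\gamma}$ stages. Hence

$$p\sum_s\log_+\varrho_s\le\theta^{-1/\gamma}K_\mu^\delta\,p^{1+1/\gamma}+O(p^{1/\gamma}). \tag{B4}$$

We have $\Lambda_\mu(\beta)\le\Lambda_\mu^\delta(\beta)\le\Lambda_\mu(\beta-\delta)$ for $\beta>\delta$, and $\Lambda_\mu^\delta(\beta)\le\log_+((|\mu|+1)/\beta)$ for all $\beta>0$. The function $\Lambda_\mu$ is convex and hence continuous. By dominated convergence, $K_\mu^\delta\to K_\mu$ as $\delta\to0$. For $\mu=0$ the limit is zero.

By independence and Lemma A1(a), $\|Z_{s+1}\|_p\le\varrho_s\|Z_s\|_p+Cp$. Consequently

$$\|Z_\tau\|_p\le Cp\tau\prod_s\max(1,\varrho_s).$$

Take $p=\omega\Gamma_t^\gamma$ with $\omega>0$ fixed. Both choices of $\tau$ below satisfy $pa_\tau\to0$ and $\log\tau=O(\log\Gamma_t)$. Then (B3), (B4) and Markov's inequality give

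$$\frac{-\log P(\|T_{t-1}\cdots T_\tau Z_\tau\|>2\varepsilon_1)}{\Gamma_t^{1+\gamma}}\ge\omega(\lambda_\mu-2\delta)\Big(1-\frac{\Gamma_\tau}{\Gamma_t}\Big)-\theta^{-1/\gamma}K_\mu^\delta\,\omega^{1+1/\gamma}-o(1). \tag{B5}$$

*The stages from $\tau$ on.* Put $V_s=(\varepsilon_1^2+\|Y_s\|^2)^{q/2}$, with $q=\eta_2\tau^\gamma$. Apply Lemma A3, conditionally on the past, to

$$z=(\varepsilon_1,Y_s),\qquad g=(0,\ M_0Y_sH_s-Y_s+\Xi_s).$$

If the constant $\eta_2\in(0,1]$ is small enough and $t$ is large, then for $s\ge\tau$,

$$E[V_{s+1}\mid Y_s]\le V_s\left(1-qa_s(\lambda_\mu-\delta)\frac{\|Y_s\|^2}{\varepsilon_1^2+\|Y_s\|^2}+\delta qa_s\right).$$

When $\|Y_s\|\ge\varepsilon_1$, the right side is at most $V_s$, because $\lambda_\mu>3\delta$. Otherwise it is at most $V_s+(2\varepsilon_1^2)^{q/2}$. Hence $EV_t\le t(2\varepsilon_1^2)^{q/2}$, and

$$P(\|Y_t\|>2\varepsilon_1)\le t(2/5)^{q/2}=t\,e^{-c\tau^\gamma}. \tag{B6}$$

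CASE 1: $\varphi<\gamma\le1$. Take $\tau=\lceil\Gamma_t^{1+1/\gamma}\log\Gamma_t\rceil$. If $\gamma<1$, then $\tau=o(t)$, because $(1-\gamma^2)/\gamma<1$. If $\gamma=1$, then $\Gamma_\tau=O(\log\log t)$. In both situations $\Gamma_\tau/\Gamma_t\to0$.

Since $\tau^\gamma/\Gamma_t^{1+\gamma}\to\infty$ and $\log t=O(\Gamma_t)$, the bound (B6) is negligible. Maximizing (B5) over $\omega$ for each block, we obtain

$$\liminf_{t\to\infty}\frac{-\log P_t(\varepsilon)}{\Gamma_t^{1+\gamma}}\ge\frac{\theta\gamma^\gamma}{(1+\gamma)^{1+\gamma}}\min_\mu\frac{(\lambda_\mu-2\delta)^{1+\gamma}}{(K_\mu^\delta)^\gamma}.$$

Let $\delta\to0$ and $\theta\uparrow1/(1+\sigma)$. The term of a zero eigenvalue tends to infinity, so the right side tends to $\kappa_\gamma$.

CASE 2: $0<\gamma\le\varphi$. Take $\tau=\lceil t/2\rceil$, so that $\Gamma_\tau/\Gamma_t\to2^{\gamma-1}<1$. For small $\omega$, the right side of (B5) has a positive limit. Together with (B6), this gives

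$$P_t(\varepsilon)\le Ce^{-ct^{1-\gamma^2}}+Ct\,e^{-ct^\gamma}.$$

Since $1-\gamma^2\ge\gamma$, we conclude that $P_t(\varepsilon)\le\exp(-ct^\gamma)$ for large $t$, with a smaller $c$.

## REFERENCES

[1] G. P. Papavassilopoulos, *Iterative techniques for the Nash solution in quadratic games with unknown parameters*, SIAM J. Control Optim., 24 (1986), pp. 821–834.

[2] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist., 22 (1951), pp. 400–407.

[3] T. Başar, *Relaxation techniques and asynchronous algorithms for on-line computation of non-cooperative equilibria*, J. Econom. Dynam. Control, 11 (1987), pp. 531–549.

[4] P. Dupuis and H. J. Kushner, *Stochastic approximations via large deviations: Asymptotic properties*, SIAM J. Control Optim., 23 (1985), pp. 675–696.

[5] N. Frikha and S. Menozzi, *Concentration bounds for stochastic approximations*, Electron. Commun. Probab., 17 (2012).

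[6] H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math., 131 (1973), pp. 207–248.

[7] L. Hodgkinson and M. W. Mahoney, *Multiplicative noise and heavy tails in stochastic optimization*, arXiv:2006.06293, 2020.

[8] A. Durmus, E. Moulines, A. Naumov, S. Samsonov and H.-T. Wai, *On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning*, Conference on Learning Theory, 2021.

[9] Z. Chen, S. T. Maguluri and M. Zubeldia, *Concentration of contractive stochastic approximation: Additive and multiplicative noise*, arXiv:2303.15740, 2023.

[10] K. L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., 25 (1954), pp. 463–483.

[11] D. Lee and N. He, *Target-based temporal-difference learning*, International Conference on Machine Learning, 2019.

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, Cambridge, 2018.
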